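# Forward Selection from a Random Start: Sparse Regression on Random Supports with Almost Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Exhaustive search learns a $k$-sparse linear model in $d$ dimensions from $O(k\log(ed/k))$ samples, however correlated the features are. Known efficient methods need assumptions on the design. Recent work removed most of them when the support is random and the coefficients are arbitrary, at the price of a sample size that is polynomial in $k$ and still depends on a condition number. In this paper, we show that random supports leave no polynomial gap in $k$ between efficient and exhaustive methods, and that the condition number plays no role. For every design and every fixed $\eta>0$, a polynomial-time algorithm reaches any constant accuracy, at constant signal-to-noise ratio, from $O(k\log(ed/k)+k^{1+\eta})$ samples. The algorithm is forward selection with small blocks, started from a random set of features. Its analysis combines a scaling of random subspaces with the Kahn–Kalai theorem of Park and Pham. We also obtain an agnostic guarantee for arbitrary feature distributions.

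## 1. Introduction

Sparse linear regression is a basic problem of high-dimensional learning. Given a design $X\in\mathbb R^{n\times d}$ and a response $y\in\mathbb R^n$, one wants to compete with

$$
\min_{w\in\mathbb R^d}\ \|y-Xw\|^2\quad\text{subject to}\quad|\mathrm{supp}(w)|\le k. \tag{1}
$$

An exact solution of (1) predicts well from $O(k\log(ed/k))$ samples for every design, but computing it is NP-hard (Natarajan, 1995). The Lasso and greedy methods succeed under restricted eigenvalue or related conditions (Bickel et al., 2009; Das & Kempe, 2011). Some ill-conditioned designs are also tractable, such as Gaussian designs with low treewidth or few outlying eigenvalues (Kelner et al., 2021; 2023). For general designs there are conditional hardness results (Zhang et al., 2014; Gupte et al., 2024). There is also evidence that efficient algorithms need about $k^2$ samples even for Gaussian designs, constant accuracy and dense output (Buhai et al., 2024; Kelner et al., 2024).

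A natural way around these barriers is to keep the design and the coefficients arbitrary, and to draw only the support at random. Tropp (2008) and Candès & Plan (2009) studied random supports for incoherent designs. Chandrasekaran, Meka & Stavropoulos (2025) gave the first result for general designs, and theirs is the closest work to ours. Their efficient algorithm reaches prediction error $\varepsilon$ from $\mathrm{poly}(k,\log d,\log\log\kappa,1/\varepsilon)$ samples, where $\kappa$ is a sparse condition number. This leaves two questions open. Can an efficient algorithm approach the linear dependence on $k$ of exhaustive search? And must the sample size depend on the conditioning at all?

In this paper we answer the first question positively and the second negatively. Our contributions are the following:

- We prove a structure theorem for arbitrary matrices. After about $k^{1+1/b}$ random columns are projected out, a random support splits into blocks of size at most $b$. For every signal on that support, the energies of the projected blocks sum to at most 8 times the energy of the signal.

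- We deduce that block forward selection from a random start approximates (1) on most supports, simultaneously for all responses. Neither its guarantee nor its number of arithmetic operations depends on a condition number.

- We give two applications. In the linear model, $O(k\log(ed/k)+k^{1+1/b}\log^3k)$ samples and $d^{O(b)}$ time suffice at constant accuracy, confidence and signal-to-noise ratio. The same sample size suffices for agnostic regression with bounded labels under an arbitrary feature distribution.

We do not obtain the optimal dependence on the accuracy. With noise, our sample size grows as $1/\varepsilon^2$, whereas that of exhaustive search grows as $1/\varepsilon$.

**Outline.** Section 2 fixes the notation and the model. Section 3 describes the algorithm, and Section 4 states its guarantees. Section 5 concludes. All proofs are in Appendix A.

## 2. Preliminary

**Notation.** The columns of $X$ are $x_1,\dots,x_d$, and $[d]=\{1,\dots,d\}$. For $J\subseteq[d]$, let $X_J$ be the submatrix with columns in $J$, let $V_J$ be their span, and let $P_J$ be the orthogonal projector onto $V_J$. The vector $w_J\in\mathbb R^d$ agrees with $w$ on $J$ and is zero elsewhere. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|w\|_\Sigma^2=w^\top\Sigma w$. A *$q$-random* set contains each element independently with probability $q$. Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences.

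**Assumption 1 (Random support).** The set $S$ is uniformly distributed over the $k$-element subsets of $[d]$ and is independent of $X$.

The columns may be nearly or exactly dependent. The coefficients may be chosen after seeing both $X$ and $S$, so the signal can lie along the worst near-dependency inside $S$. The next definition limits the effect of such cancellations.

**Definition 1 (Splitting).** A set $W\subseteq[d]$ *$b$-splits* $S$ if $S$ has a partition $\mathcal P$ into blocks of size at most $b$ such that

$$
\sum_{D\in\mathcal P}\|(I-P_W)Xw_D\|^2\le 8\,\|Xw\|^2\qquad\text{whenever }\mathrm{supp}(w)\subseteq S. \tag{2}
$$

For $b=1$ and $W=\emptyset$, this says that the Gram matrix of the normalized columns in $S$ has smallest eigenvalue at least $1/8$. In general (2) is much weaker. It allows any cancellation inside a block, and the projection appears only on the left.

**Definition 2 (Gain).** Let $f(H)=\|(I-P_H)y\|^2$. The *gain per column* of a nonempty set $D$ at $H$ is

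$$
g(D\mid H)=\frac{f(H)-f(H\cup D)}{|D|}.
$$

Throughout, $\delta\in(0,1/2)$ is a failure probability, $b\ge1$ is an integer, and

$$
r=C_0\,b^3\,k\,(k/\delta)^{1/b}\log^3(2k/\delta), \tag{3}
$$

where $C_0$ is a sufficiently large universal constant.

## 3. Algorithm: RandBlockFS

> **Algorithm 1** RandBlockFS
>
> 1. **Input:** $X$, $y$, sparsity $k$, block size $b$, budget $m\ge 1$, failure probability $\delta$
> 2. Draw a $\min\{1,r/d\}$-random set $W\subseteq[d]$
> 3. **Initialize:** $H_0=W$, $t=0$, and $\mathbb D=\{D\subseteq[d]:1\le|D|\le b\}$
> 4. **while** $\sum_{j<t}|D_j|<m$ **do**
> 5. $\quad$ Choose $D_t\in\arg\max_{D\in\mathbb D}\,g(D\mid H_t)$
> 6. $\quad$ Set $H_{t+1}=H_t\cup D_t$ and increase $t$ by one
> 7. **end while**
> 8. **Return** a least squares solution $\hat w$ supported on $H_t$

Algorithm 1 has three steps:

- **Step 1:** Line 2 selects about $r$ columns without looking at the data.
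- **Step 2:** Lines 4–7 repeatedly add the block with the largest gain per column, until the budget is spent.
- **Step 3:** Line 8 refits on the selected columns, of which there are fewer than $|W|+m+b$.

It differs from ordinary forward selection in two ways. The random start handles near-dependencies that are common among random columns. The block moves handle the rare ones that still occur inside $S$.

**Time complexity analysis.** We keep all columns orthogonalized against the current support, at a cost of $O(nd)$ operations per selected column. Each gain then takes $O(nb^2)$ operations. The total is

$$
O\big(nd(|W|+m+b)+mnb^2d^b\big)
$$

exact arithmetic operations. For rational inputs the entries involved are ratios of determinants, so the bit complexity is also polynomial for fixed $b$.

## 4. Convergence Analysis of RandBlockFS

We first state the structural lemma and the optimization guarantee that follows from it. We then apply the guarantee to two learning problems.

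**Lemma 1.** *For every matrix $X$, under Assumption 1, the set $W$ of Algorithm 1 $b$-splits $S$ with probability at least $1-\delta$.*

The proof contracts the space so that the span of a random set of columns has small expected overlap with every fixed direction. In that geometry, a fixed small block is unlikely to correlate with the span of other random columns. This bad event is monotone, so the theorem of Park & Pham (2024) covers it by a family of witness sets of small total weight. We grow a block by absorbing witnesses, and a union bound shows that it stops at size at most $b$. Finally, projecting out $W$ shrinks every vector at least as much as the contraction does, up to a constant. The algorithm therefore never needs to compute the contraction.

**Theorem 1.** *Let $X$ be any matrix and let Assumption 1 hold. With probability at least $1-\delta$ over $S$ and $W$, the output of Algorithm 1 satisfies*

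$$
\|y-X\hat w\|^2\le\|y-Xw\|^2+\frac{32k}{m}\,\|Xw\|^2 \tag{4}
$$

*simultaneously for all $y\in\mathbb R^n$ and all $w$ supported on $S$.*

Taking $Xw=P_Sy$ gives $\|X\hat w\|^2\ge(1-32k/m)\|P_Sy\|^2$. Thus $W$ and $O(k/\varepsilon+b)$ further columns explain a $1-\varepsilon$ fraction of what $S$ explains.

The search over $d^b$ blocks can be replaced by one that is linear in $d$.

**Theorem 2.** *Let $U$ be the union of $\lceil k/\delta\rceil$ independent uniform $k$-subsets of $[d]$. Run Algorithm 1 with*

$$
\mathbb D=\{A\cup\{i\}:A\subseteq U,\ |A|\le b(b-1),\ i\in[d]\},
$$

*a family of at most $d\,(2k/\delta)^{O(b^2)}$ sets. With probability at least $1-2\delta$, the conclusion of Theorem 1 holds with $128b^3$ in place of $32$.*

**Sparse linear regression.** Consider the model

$$
y=Xw^*+\xi,\qquad \mathrm{supp}(w^*)\subseteq S,\qquad \xi\sim N(0,\sigma^2I), \tag{5}
$$

where $\xi$ is independent of $(X,S,W)$.

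**Corollary 1.** *Let Assumption 1 and (5) hold. Let $m\ge\max\{k,b\}$ and $s=m\log(ed/k)+r$.*

*(i) For every $X$, with probability at least $1-3\delta$,*

$$
\frac1n\|X(\hat w-w^*)\|^2\le\frac{64k}{m}\cdot\frac1n\|Xw^*\|^2+\frac{C\sigma^2s}{n}.
$$

*(ii) Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, where $\Sigma\succeq0$ is arbitrary and unknown. If $n\ge Cs$, then with probability at least $1-4\delta$,*

$$
\|\hat w-w^*\|_\Sigma^2\le\frac{576k}{m}\|w^*\|_\Sigma^2+\frac{C\sigma^2s}{n}.
$$

Take $b\le k$, $\varepsilon\in(0,1)$ and $m=\lceil1152k/\varepsilon\rceil$. Part (ii) then gives error at most $\varepsilon\|w^*\|_\Sigma^2$ as soon as

$$
n\ge C\Big(\frac{k\log(ed/k)}{\varepsilon}+r\Big)\Big(1+\frac{\sigma^2}{\varepsilon\|w^*\|_\Sigma^2}\Big).
$$

For constant $\delta$ and any fixed $b>1/\eta$, we have $r=O(k^{1+\eta})$. Table 1 compares the resulting bounds.

**Table 1.** Arbitrary Gaussian designs and random supports, with $k\ge2$ and constant accuracy, confidence and signal-to-noise ratio.

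| Algorithm | Samples, up to constants | Time |
|---|---|---|
| Exhaustive search | $k\log(ed/k)$ | $d^{O(k)}$ |
| Chandrasekaran et al. (2025) | $\mathrm{poly}(k,\log d,\log\log\kappa)$ | polynomial |
| Theorem 1, fixed $b$ | $k\log(ed/k)+k^{1+1/b}\log^3k$ | $d^{O(b)}$ |
| Theorem 1, $b=\lceil\log k\rceil$ | $k\log(ed/k)+k\log^6k$ | $d^{O(\log k)}$ |
| Theorem 2, $b=\lceil\log k\rceil$ | $k\log(ed/k)\log^3k+k\log^6k$ | $\mathrm{poly}(d)\,e^{O(\log^3k)}$ |

Every estimator needs $\Omega(k\log(d/k))$ samples in this setting, even for $\Sigma=I$ (Remark 4). The third row is therefore optimal up to a factor $k^\eta$ for all $k$, and up to a constant when $k\le(\log d)^{O(1)}$. The last row is optimal up to logarithms, and runs in polynomial time when $\log^3k=O(\log d)$.

**Distribution-free agnostic regression.** Since (4) holds for every response, no linear model is needed. Let $z$ have any distribution on $\mathbb R^d$ that does not depend on $S$. Let the label $Y\in[-1,1]$ have any conditional law given $z$ and $S$. Write $\mathcal L_S(h)=\mathbb E[(Y-h(z))^2\mid S]$, and let $\mathrm{opt}_S$ be its infimum over linear functions supported on $S$.

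**Corollary 2.** *Let $S$ be uniform and $m\ge\max\{k,b\}$. Run Algorithm 1 on $n$ examples drawn independently given $S$. Let $\hat h(z)$ be $\langle\hat w,z\rangle$ clipped to $[-1,1]$. Then*

$$
\mathbb E\big[\mathcal L_S(\hat h)-\mathrm{opt}_S\big]\le\frac{32k}{m}+C\sqrt{\frac{m\log(ed/k)+r}{n}}+\delta .
$$

This requires no moment condition on the features and no norm bound on the comparator.

## 5. Conclusion and Future Work

We have shown that, for every design, almost all supports can be learned efficiently from almost linearly many samples in $k$, with no dependence on conditioning. Two questions remain. The first is whether the fast rate $\sigma^2k\log(ed/k)/n$ can be approached efficiently at every signal strength. The second is whether $k\,\mathrm{polylog}(d)$ samples suffice in polynomial time for all $k$. Our running time at that sample size is quasi-polynomial when $k$ is large.

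## A. Proofs

Lemmas 2–4 are quoted results. We prove Lemmas 5–8 and combine them to obtain Lemma 1. The theorems and corollaries follow.

**Lemma 2 (Park & Pham, 2024).** *There is a universal constant $K_0\ge1$ with the following property. Let $\mathcal F$ be an increasing family of subsets of a finite set $\Omega$, whose minimal members have size at most $\ell$, where $\ell\ge2$. Suppose that a $q$-random subset of $\Omega$ lies in $\mathcal F$ with probability at most $1/2$. Then there is a family $\mathcal G$ of subsets of $\Omega$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and*

$$
\sum_{F\in\mathcal G}\Big(\frac{q}{K_0\log\ell}\Big)^{|F|}\le\frac12 .
$$

The last inequality forces $\emptyset\notin\mathcal G$.

**Lemma 3 (Matrix Chernoff; Tropp, 2012).** *Let $Z$ be a finite sum of independent positive semidefinite matrices of dimension at most $\ell$, each of norm at most $u$. Suppose $\|\mathbb EZ\|\le\mu$. Then, for $a\ge\mu$,*

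$$
\Pr(\|Z\|\ge a)\le\ell\,(e\mu/a)^{a/u}.
$$

**Lemma 4 (Intrinsic matrix Bernstein; Minsker, 2017; Tropp, 2015, Theorem 7.7.1).** *Let $Y_1,\dots,Y_M$ be independent symmetric matrices with $\mathbb EY_i=0$ and $\|Y_i\|\le u$. Let $\Gamma\succeq\sum_i\mathbb EY_i^2$ and $v=\|\Gamma\|>0$. Then, for $a\ge\sqrt v+u/3$,*

$$
\Pr\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge a\Big)\le\frac{4\,\mathrm{tr}\,\Gamma}{v}\exp\Big(-\frac{a^2/2}{v+ua/3}\Big).
$$

In Lemmas 5–8, $X$ is an invertible $d\times d$ matrix. For a matrix $B\succ0$, put $\tilde X=B^{1/2}X$ and $\tilde V_J=B^{1/2}V_J$, and let $\tilde P_J$ be the orthogonal projector onto $\tilde V_J$.

**Lemma 5 (Scaling).** *Let $0<q<\lambda\le1$ and let $R\subseteq[d]$ be $q$-random. There is a matrix $0\prec B\preceq I$ such that*

$$
\mathbb E\,\tilde P_R=\lambda(I-B). \tag{6}
$$

*In particular, $\mathbb E\tilde P_R\preceq\lambda I$ and $\mathrm{tr}(I-B)=qd/\lambda$.*

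*Proof.* For $B\succ0$ define

$$
\Phi(B)=\mathbb E\log\det(X_R^\top BX_R)+\lambda(\mathrm{tr}\,B-\log\det B),
$$

where the empty determinant is 1. Let $\tilde x_i$ be the columns of $\tilde X$. By Gram–Schmidt,

$$
\log\det(X_R^\top BX_R)=\sum_{i\in R}\log\mathrm{dist}^2\big(\tilde x_i,\tilde V_{R\cap[i-1]}\big)\ge\sum_{i\in R}\log\mathrm{dist}^2\big(\tilde x_i,\tilde V_{[i-1]}\big).
$$

The expectation of the right side is $q\log\det(X^\top BX)$. Hence

$$
\Phi(B)\ge2q\log|\det X|+\lambda\,\mathrm{tr}\,B-(\lambda-q)\log\det B .
$$

Since $\lambda>q$, this tends to infinity when any eigenvalue of $B$ tends to zero or infinity. So $\Phi$ has a minimizer $B\succ0$, and its gradient vanishes there:

$$
\mathbb E\big[X_R(X_R^\top BX_R)^{-1}X_R^\top\big]=\lambda(B^{-1}-I).
$$

Multiplying on both sides by $B^{1/2}$ gives (6). The left side of (6) is positive semidefinite and has trace $qd$, which gives the other claims. ∎

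**Remark 1.** Lemma 5 is a regularized form of the isotropic scaling of Forster (2002) and of its analogue for subspaces (Bennett et al., 2008). The log-determinant argument is standard there. We apply it to the spans of whole random sets, so that it also controls directions created by cancellation.

In the next three lemmas, $q$, $\lambda$ and $B$ are those of Lemma 5.

**Lemma 6.** *Let $\delta_0\in(0,1)$ and let $M\ge10\lambda^{-1}\log\big(4(1+qd/\lambda)/\delta_0\big)$ be an integer. Suppose that $W$ contains independent $q$-random sets $R_1,\dots,R_M$. With probability at least $1-\delta_0$,*

$$
\|(I-P_W)z\|^2\le2\|B^{1/2}z\|^2\qquad\text{for all }z\in\mathbb R^d. \tag{7}
$$

*Proof.* Put $u=1/(\lambda M)\le1/10$ and $Y_i=u(\mathbb E\tilde P_R-\tilde P_{R_i})$. Then $\mathbb EY_i=0$ and $\|Y_i\|\le u$. Since $\tilde P_R^2=\tilde P_R$, (6) gives

$$
\sum_i\mathbb EY_i^2\preceq Mu^2\,\mathbb E\tilde P_R=u(I-B).
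$$

Obtain $\Gamma$ from $u(I-B)$ by raising one largest eigenvalue to $u$. Then $\|\Gamma\|=u$ and $\mathrm{tr}\,\Gamma\le u(1+qd/\lambda)$. Apply Lemma 4 with $a=1/2$. Except with probability at most $4(1+qd/\lambda)e^{-3/(28u)}\le\delta_0$,

$$
\sum_iY_i=I-B-u\sum_i\tilde P_{R_i}\preceq\tfrac12I. \tag{8}
$$

Assume (8). Let $z'=(I-P_W)z$ and $h=B^{-1/2}z'$. The vector $h$ is orthogonal to every $\tilde V_{R_i}$. Evaluating (8) at $h$ gives $\|h\|^2-\|z'\|^2\le\|h\|^2/2$, so $\|h\|\le\sqrt2\|z'\|$. Therefore

$$
\|z'\|^2=\langle z',z\rangle=\langle h,B^{1/2}z\rangle\le\sqrt2\,\|z'\|\,\|B^{1/2}z\|,
$$

which is (7). ∎

This argument adapts ridge leverage score sampling (Alaoui & Mahoney, 2015) to sets of columns.

**Lemma 7 (Small blocks).** *Suppose $\gamma:=4b^2\lambda\le1$. Let $\ell\ge3$ be an integer, let $q_1=q/(K_0\ell^{1/b}\log\ell)$, and let $T\subseteq[d]$ be $q_1$-random. With probability at least $1-2q_1d/\ell$, we have $|T|\le\ell$ and $T$ has a partition into blocks $D$ of size at most $b$, each satisfying*

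$$
\|\tilde Xw_D\|^2\le(1+\gamma)\|\tilde Xw\|^2\qquad\text{whenever }\mathrm{supp}(w)\subseteq T. \tag{9}
$$

*Proof.* Put $\theta=\sqrt{2b\lambda}$ and $L=\ell^{1/b}$. Call $A\subseteq T$ *isolated* if $\|\tilde P_A\tilde P_{T\setminus A}\|\le\theta$.

*Witnesses.* Fix $A\subseteq[d]$ with $1\le|A|\le b$. Let $\mathcal F(A)$ consist of the subsets of $[d]\setminus A$ that contain some $J$ with $|J|\le\ell$ and $\|\tilde P_A\tilde P_J\|>\theta$. This family is increasing, and its minimal members have size at most $\ell$.

If $R\setminus A\in\mathcal F(A)$, then $\mathrm{tr}(\tilde P_A\tilde P_R)\ge\|\tilde P_A\tilde P_R\|^2>\theta^2$. For a $q$-random $R$, Lemma 5 gives $\mathbb E\,\mathrm{tr}(\tilde P_A\tilde P_R)\le\lambda b=\theta^2/2$. By Markov's inequality, $\Pr(R\setminus A\in\mathcal F(A))\le1/2$.

Lemma 2 now provides a deterministic family $\mathcal G(A)$ of nonempty subsets of $[d]\setminus A$. Every member of $\mathcal F(A)$ contains a member of $\mathcal G(A)$, and

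$$
\sum_{F\in\mathcal G(A)}(Lq_1)^{|F|}\le\tfrac12 . \tag{10}
$$

*Growth.* A *history* of length $j\ge1$ from $i\in[d]$ is a sequence $F_1,\dots,F_j$ such that, with $A_0=\{i\}$ and $A_h=A_{h-1}\cup F_h$,

$$
|A_{h-1}|\le b\quad\text{and}\quad F_h\in\mathcal G(A_{h-1})\qquad(1\le h\le j).
$$

The sets $\{i\},F_1,\dots,F_j$ are disjoint. Applying (10) $j$ times, the sum of $(Lq_1)^{|A_j|-1}$ over all histories of length $j$ from $i$ is at most $2^{-j}$.

Call a history *long* if $|A_j|>b$. For a long history,

$$
\Pr(A_j\subseteq T)=q_1^{|A_j|}\le q_1L^{-b}(Lq_1)^{|A_j|-1}.
$$

Summing over $i$, $j$ and the histories, the probability that some long history has $A_j\subseteq T$ is at most $q_1dL^{-b}=q_1d/\ell$. By Markov's inequality, also $\Pr(|T|>\ell)\le q_1d/\ell$. Assume that neither event occurs.

Take $i\in T$ and start from $A=\{i\}$. If $A$ is not isolated, then $T\setminus A\in\mathcal F(A)$. So $T\setminus A$ contains a member of $\mathcal G(A)$, which we add to $A$. Repeating this produces a history inside $T$, which cannot be long. Each step enlarges $A$, so the process stops at an isolated set $A^{(i)}\ni i$ of size at most $b$.

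*Partition.* For $A\subseteq T$, define the linear map $\Pi_A$ on $\tilde V_T$ by $\Pi_A\tilde Xw=\tilde Xw_A$. It is well defined because the columns are independent. If $A$ is isolated, $v\in\tilde V_A$ and $v'\in\tilde V_{T\setminus A}$, then

$$
\|v+v'\|^2\ge\|v\|^2-2\theta\|v\|\|v'\|+\|v'\|^2\ge(1-\theta^2)\max\{\|v\|^2,\|v'\|^2\}.
$$

Thus both $\Pi_A$ and $\Pi_{T\setminus A}$ have squared norm at most $(1-\theta^2)^{-1}$.

The nonempty sets among

$$
D_i=A^{(i)}\setminus\bigcup_{i'\in T,\ i'<i}A^{(i')},\qquad i\in T,
$$

partition $T$. A nonempty $D_i$ omits at most $b-1$ elements of $A^{(i)}$. It is therefore the intersection of $A^{(i)}$ with the complements of at most $b-1$ isolated sets. Since $\Pi_{A\cap A'}=\Pi_A\Pi_{A'}$ and $b\theta^2=\gamma/2\le1/2$,

$$
\|\Pi_{D_i}\|^2\le(1-\theta^2)^{-b}\le(1-\gamma/2)^{-1}\le1+\gamma .
$$

This is (9). ∎

Summing (9) over the blocks would lose a factor equal to their number. Random thinning avoids this loss.

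**Lemma 8 (Thinning).** *Fix a set $T$ with $|T|\le\ell$ and a partition $\{D_j\}$ of $T$ into blocks of size at most $b$ that satisfy (9). Let $S'$ be a $1/(16b)$-random subset of $T$. With probability at least $1-\ell e^{-1/(4\gamma)}$,*

$$
\sum_j\|\tilde Xw_{D_j}\|^2\le4\|\tilde Xw\|^2\qquad\text{whenever }\mathrm{supp}(w)\subseteq S'. \tag{11}
$$

*Proof.* Assume $T\ne\emptyset$. Let the columns of $Q_j$ be an orthonormal basis of $\tilde V_{D_j}$. Put $Q=[Q_1\ Q_2\ \cdots]$ and $G=Q^\top Q\succ0$. Let $E_j$ be the coordinate projector onto the $j$-th block of $\mathbb R^{|T|}$. Then $E_jGE_j=E_j$, and (9) gives

$$
\|E_jG^{-1}E_j\|=\max_{c\ne0}\frac{\|E_jc\|^2}{c^\top Gc}\le1+\gamma .
$$

Let $\Psi$ be the spectral projector of $G$ for the eigenvalues at most $1/2$. The function $a+a^{-1}-2$ is nonnegative for $a>0$, and is at least $1/2$ for $0<a\le1/2$. Hence $\Psi\preceq2(G+G^{-1}-2I)$, and

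$$
\|\Psi E_j\Psi\|=\|E_j\Psi E_j\|\le2\gamma .
$$

Let $\zeta_j$ be the indicator that $S'$ meets $D_j$. These indicators are independent and have mean at most $1/16$. So $Z=\sum_j\zeta_j\Psi E_j\Psi$ satisfies $\mathbb EZ\preceq\Psi/16$. By Lemma 3,

$$
\Pr(\|Z\|\ge1/2)\le\ell\,(e/8)^{1/(4\gamma)}\le\ell e^{-1/(4\gamma)}.
$$

Assume $\|Z\|<1/2$ and put $E=\sum_j\zeta_jE_j$. For $w$ supported on $S'$, write $\tilde Xw=Qc$. Then $Ec=c$, so

$$
\|\Psi c\|^2\le\|\Psi E\|^2\|c\|^2=\|Z\|\,\|c\|^2\le\tfrac12\|c\|^2 .
$$

Consequently

$$
\|\tilde Xw\|^2=c^\top Gc\ge\tfrac12\|(I-\Psi)c\|^2\ge\tfrac14\|c\|^2=\tfrac14\sum_j\|\tilde Xw_{D_j}\|^2 .
$$

This is (11). ∎

**Proof of Lemma 1.** If $b\ge k$, use the single block $S$. If $r\ge d$, then $W=[d]$ and the left side of (2) is zero. So assume $b<k$ and $r<d$.

*Invertible $X$.* Set

$$
\ell=\Big\lceil\frac{256bk}{\delta}\Big\rceil,\qquad\lambda=\frac1{32b^2\log\ell},\qquad q_1=\frac{32bk}{d},\qquad q=K_0\ell^{1/b}q_1\log\ell,
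$$

and $M=\big\lceil10\lambda^{-1}\log\big(32(1+qd/\lambda)/\delta\big)\big\rceil$. With $\Lambda=\log(2k/\delta)$, we have

$$
\log\ell\le C\Lambda,\qquad\ell^{1/b}\le257(k/\delta)^{1/b},\qquad qd\le Cbk(k/\delta)^{1/b}\Lambda,\qquad M\le Cb^2\Lambda^2 .
$$

Thus $Mqd\le r$ if $C_0$ is large enough. In particular $q_1\le q<1/M<\lambda$, so Lemma 5 applies.

The union of $M$ independent $q$-random sets is $q'$-random for some $q'\le Mq\le r/d$. We may therefore couple $W$ to contain such a union. By Lemma 6, (7) fails with probability at most $\delta/8$.

Independently of $W$, draw a $q_1$-random set $T$ and a $1/(16b)$-random subset $S'$ of $T$. Then $S'$ is a $(2k/d)$-random subset of $[d]$. The conclusion of Lemma 7 fails with probability at most $2q_1d/\ell\le\delta/4$. Here $\gamma=1/(8\log\ell)$. So, given any $T$ for which that conclusion holds, (11) fails with probability at most $1/\ell\le\delta/8$.

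With probability at least $1-\delta/2$, none of these failures occurs. Then (7), (11) and $B\preceq I$ give, for all $w$ supported on $S'$,

$$
\sum_j\|(I-P_W)Xw_{D_j}\|^2\le2\sum_j\|\tilde Xw_{D_j}\|^2\le8\|\tilde Xw\|^2\le8\|Xw\|^2 .
$$

Restricting the partition shows that $W$ $b$-splits every subset of $S'$.

By Chebyshev's inequality, $\Pr(|S'|<k)\le2k/(k+1)^2\le1/2$. Conditionally on $|S'|\ge k$, a uniform $k$-subset of $S'$ is a uniform $k$-subset of $[d]$ and is independent of $W$. This conditioning at most doubles the failure probability, which proves the lemma for invertible $X$.

*General $X$.* For $\tau>0$, let $X^\tau$ be $X$ with the rows of $\tau I_d$ appended. Property (2) depends only on the Gram matrix, and $X^\tau$ has the same Gram matrix as the invertible matrix $(X^\top X+\tau^2I)^{1/2}$. So the lemma holds for $X^\tau$.

The law of $(S,W)$ does not depend on $\tau$. By the reverse Fatou lemma, with probability at least $1-\delta$, the pair $(S,W)$ satisfies (2) for $X^\tau$ for infinitely many $\tau\in\{1,1/2,1/3,\dots\}$. Since $S$ has finitely many partitions, one partition works for infinitely many of these $\tau$.

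Deleting rows does not increase the distance from a combination of columns to the span of the columns in $W$. For that partition and those $\tau$, we therefore have

$$
\sum_D\|(I-P_W)Xw_D\|^2\le8\big(\|Xw\|^2+\tau^2\|w\|^2\big)
$$

for all $w$ supported on $S$. Letting $\tau\to0$ finishes the proof. ∎

**Remark 2.** The following example explains the exponent $1+1/b$. Fix $b$, and take $\lfloor k^{1+1/b}\rfloor$ mutually orthogonal groups of $k$ columns each. Let every group be in general position in a $b$-dimensional subspace. By the generalized birthday problem, some group contains $b+1$ elements of $S$ with probability bounded away from zero as $k\to\infty$. A random $W$ of expected size $o(k^{1+1/b})$ misses that group with probability tending to one. The linear dependency among those $b+1$ columns then violates (2) for every partition into blocks of size at most $b$.

**Proof of Theorem 1.** By Lemma 1, we may assume that (2) holds with a partition $\mathcal P$. This event does not involve $y$ or $w$. Fix both, and put

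$$
\rho_t=(I-P_{H_t})y,\qquad\Delta_t=\|\rho_t\|^2-\|y-Xw\|^2,\qquad g_t=g(D_t\mid H_t).
$$

Then $\Delta_{t+1}=\Delta_t-g_t|D_t|$. If the final value of $\Delta_t$ is at most zero, (4) is immediate. So suppose that every $\Delta_t$ is positive.

Since $\langle\rho_t,y\rangle=\|\rho_t\|^2$,

$$
\langle\rho_t,Xw\rangle=\|\rho_t\|^2-\langle\rho_t,y-Xw\rangle\ge\|\rho_t\|^2-\frac{\|\rho_t\|^2+\|y-Xw\|^2}{2}=\frac{\Delta_t}{2}. \tag{12}
$$

In particular $Xw\ne0$. For every $D'\in\mathbb D$ we have $\|P_{H_t\cup D'}\rho_t\|^2=f(H_t)-f(H_t\cup D')\le g_t|D'|$. Since $W\subseteq H_t$, it follows that

$$
\langle\rho_t,v\rangle\le\sqrt{g_t|D'|}\,\|v\|\qquad\text{for all }v\in V_{W\cup D'}. \tag{13}
$$

For $D\in\mathcal P$, let $v_D=(I-P_W)Xw_D\in V_{W\cup D}$. Then (13) gives

$$
\langle\rho_t,v_D\rangle\le\sqrt{g_t|D|}\,\|v_D\|. \tag{14}
$$

The residual $\rho_t$ is orthogonal to $V_W$. By (12), (14), the Cauchy–Schwarz inequality and (2),

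$$
\frac{\Delta_t}2\le\sum_{D\in\mathcal P}\langle\rho_t,v_D\rangle\le\sqrt{g_tk}\,\Big(\sum_{D\in\mathcal P}\|v_D\|^2\Big)^{1/2}\le\sqrt{8g_tk}\,\|Xw\|.
$$

Hence

$$
\frac1{\Delta_{t+1}}-\frac1{\Delta_t}\ge\frac{g_t|D_t|}{\Delta_t^2}\ge\frac{|D_t|}{32k\|Xw\|^2}.
$$

The sizes $|D_t|$ sum to at least $m$. So the final value of $\Delta_t$ is at most $32k\|Xw\|^2/m$. ∎

**Remark 3.** The recursion for $\Delta_t$ is the classical analysis of orthogonal greedy algorithms (see Barron et al., 2008). Leaving a small set of features unrestricted and bounding an $\ell_1$-type norm on the rest is also the strategy of Kelner et al. (2023) and Chandrasekaran et al. (2025). The new ingredient is Lemma 1.

**Proof of Theorem 2.** Condition on $W$. For $i\in[d]$ and $J\subseteq[d]$, define

$$
\varphi_i(J)=\min\{\mathrm{dist}(x_i,V_{W\cup A}):A\subseteq J\setminus\{i\},\ |A|\le b-1\}.
$$

This is nonincreasing in $J$.

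Let $K=\lceil k/\delta\rceil$ and condition on $i\in S$. Then $S\setminus\{i\}$ is a uniform $(k-1)$-subset of $[d]\setminus\{i\}$. From each of the $K$ sets that form $U$, delete $i$ if it is present, and a uniformly random element otherwise. This gives $K$ further independent sets with the same law. By exchangeability, $\varphi_i(S)<\varphi_i(U)$ has conditional probability at most $1/(K+1)$. Since $\sum_i\Pr(i\in S)=k$, with probability at least $1-\delta$,

$$
\varphi_i(U)\le\varphi_i(S)\qquad\text{for all }i\in S.
$$

Assume this and (2), and fix a block $D\in\mathcal P$. For each $i\in D$ there is a set $A_i\subseteq U$ with $|A_i|\le b-1$ and

$$
\mathrm{dist}(x_i,V_{W\cup A_i})\le\mathrm{dist}(x_i,V_{W\cup(D\setminus\{i\})}).
$$

Put $A=\bigcup_{i\in D}A_i$ and write

$$
v_D=P_{W\cup A}v_D+\sum_{i\in D}w_i(I-P_{W\cup A})x_i .
$$

Since $v_D\in w_ix_i+V_{W\cup(D\setminus\{i\})}$, each of these $|D|+1\le2b$ terms has norm at most $\|v_D\|$. Each term lies in $V_{W\cup A\cup\{i\}}$ for some $i\in D$. The set $A\cup\{i\}$ belongs to $\mathbb D$ and has size at most $b|D|$.

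Applying (13) to each term gives (14) with an extra factor $2b^{3/2}$. The rest of the proof of Theorem 1 is unchanged, and its constant is multiplied by $4b^3$. Finally, $|\mathbb D|\le d(|U|+1)^{b(b-1)}$ and $|U|\le k\lceil k/\delta\rceil$. ∎

**Proof of Corollary 1.** Since $r\ge3\log(1/\delta)$, the Chernoff bound gives $|W|\le2r$ with probability at least $1-\delta$. Both $\hat w$ and $w^*$ are supported on $W\cup J$ for some $J$ with $|J|\le3m$. There are at most $(ed/k)^{3m}$ such sets $J$.

(i) A chi-squared variable with $h$ degrees of freedom exceeds $2h+3a$ with probability at most $e^{-a}$ (Laurent & Massart, 2000). Condition on $(X,W)$ and take a union bound over $J$. With probability at least $1-\delta$,

$$
\max_{|J|\le3m}\|P_{W\cup J}\xi\|^2\le C\sigma^2s .
$$

Let $v=X(\hat w-w^*)\in V_{W\cup J}$. Expanding (4) with $w=w^*$ gives

$$
\|v\|^2\le2\langle\xi,v\rangle+\frac{32k}m\|Xw^*\|^2\le\frac12\|v\|^2+2\|P_{W\cup J}\xi\|^2+\frac{32k}m\|Xw^*\|^2 .
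$$

Rearranging proves (i).

(ii) Write $X=Z\Sigma^{1/2}$, where $Z$ has independent standard Gaussian entries. On a fixed subspace of dimension $h$, the singular values of $Z$ lie within $\sqrt h+a$ of $\sqrt n$, except with probability $2e^{-a^2/2}$ (Davidson & Szarek, 2001).

Condition on $W$, and apply this to the subspaces $\{\Sigma^{1/2}w:\mathrm{supp}(w)\subseteq W\cup J\}$ for all $|J|\le3m$. If $n\ge Cs$, then with probability at least $1-\delta$, all such $w$ satisfy

$$
\tfrac14\|w\|_\Sigma^2\le\tfrac1n\|Xw\|^2\le\tfrac94\|w\|_\Sigma^2 .
$$

Part (i) holds conditionally on $X$. Applying the last display to $\hat w-w^*$ and to $w^*$ proves (ii). ∎

For the variant in Theorem 2, the same proof applies with $m\ge\max\{k,b^2\}$, with $4b^3k/m$ in place of $k/m$, and with failure probability larger by $\delta$. This gives the last row of Table 1.

**Proof of Corollary 2.** Let $\widehat{\mathcal L}$ denote the empirical squared loss. The sample design $X$ is independent of $S$, so Theorem 1 applies conditionally on $X$.

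Clipping does not increase the loss, and $\|P_Sy\|^2\le\|y\|^2\le n$. On the event of Theorem 1, taking $Xw=P_Sy$ gives $\widehat{\mathcal L}(\hat h)\le f(S)/n+32k/m$. Outside that event, $\widehat{\mathcal L}(\hat h)\le\|y\|^2/n\le1$. Also $\mathbb E[f(S)/n\mid S]\le\mathrm{opt}_S$. Thus

$$
\mathbb E\,\widehat{\mathcal L}(\hat h)\le\mathbb E\,\mathrm{opt}_S+32k/m+\delta . \tag{15}
$$

Now condition on $(S,W)$. The function $\hat h$ lies in a union of at most $(ed/k)^{2m}$ classes of clipped linear functions, each of pseudo-dimension at most $|W|+2m$. By Haussler (1995), at scale $a\in(0,2]$ the empirical $L_2$ metric entropy of this union is at most

$$
2m\log(ed/k)+C(|W|+2m)\log(C/a).
$$

The squared loss is bounded and 4-Lipschitz on $[-1,1]$. Symmetrization and Dudley's entropy bound give

$$
\mathbb E\big[\mathcal L_S(\hat h)-\widehat{\mathcal L}(\hat h)\mid S,W\big]\le C\sqrt{\frac{|W|+m\log(ed/k)}{n}}.
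$$

Average using $\mathbb E|W|\le r$ and Jensen's inequality, and add (15). ∎

**Remark 4.** The standard lower bound holds for random supports. Let $d\ge11k$, $\Sigma=I$, $\sigma=1$ and $w^*=k^{-1/2}\mathbf 1_S$. If $\|\hat w-w^*\|^2\le1/16$, thresholding $\hat w$ at $1/(2\sqrt k)$ gives a set within Hamming distance $k/4$ of $S$. Such a Hamming ball contains at most $(4ed/k)^{k/4}\le(d/k)^{k/2}$ sets, while there are at least $(d/k)^k$ supports. The mutual information between $S$ and the sample is at most $(n/2)\log2$. By Fano's inequality, success with probability $1/2$ requires $n\log2\ge(k/2)\log(d/k)-2\log2$.
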